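# A short proof of lower semicontinuity for strictly concave vector equilibrium problems with solvable scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Han and Huang stated that, under compactness, continuity, strict concavity and related order and convexity conditions, the weakly efficient and the efficient solution mappings of a parametric generalized vector equilibrium problem are lower semicontinuous. We prove both assertions by one short argument, with no density theorem, weak* topology or semicontinuity result for scalarized solution mappings. We keep two assumptions that their proof uses but their statement omits: solvability of the scalarized problems persists under small perturbations and, for efficient solutions, a strictly positive functional exists. Examples show that the theorem is false without either one.

*Keywords:* Vector equilibrium problem, efficient solution, lower semicontinuity, strict cone concavity.

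*2020 MSC:* 49J40, 90C29, 90C31.

## 1. Introduction

Vector equilibrium problems give a common framework for vector optimization and vector variational inequalities. A basic stability question is whether each solution can be approximated by solutions of all nearby problems, that is, whether the solution mapping is lower semicontinuous.

The usual approach is linear scalarization, often combined with a density theorem; see [4, 5, 6, 10]. These works rely on monotonicity or on information about the solution sets. Lu, Han and Huang [11] used strict cone concavity instead (see also [8]). Their main result, [11, Theorem 3.6], concerns the weakly efficient and the efficient solution mappings. Its proof, the only one known to us, shows that the scalarized solution sets are lower semicontinuous in the functional and deduces a density theorem. It then shows that these sets are lower semicontinuous in the parameter, and combines the results. Each semicontinuity argument has two cases, according to whether a solution set is a singleton.

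We bypass these intermediate results by moving the functional and the parameter simultaneously. If a neighborhood of a solution contains no perturbed solution, compactness produces a second solution outside it. Points between the two solutions satisfy a strict inequality, which survives perturbation and already implies efficiency. This is a contradiction.

The ingredients are known. The use of a segment between two solutions comes from [11], and it appears for fixed point problems in [9, Theorem 3.1]. Adding a small strictly positive functional is familiar from density theorems of Arrow–Barankin–Blackwell type [1]. Our contribution is to combine them into one direct argument.

As printed, [11, Theorem 3.6] is false. Its proof selects points from scalarized solution sets that may be empty, and it takes for granted that a strictly positive functional exists. We state these two assumptions explicitly and otherwise keep the hypotheses unchanged. Remark 3.4 shows that we assume nothing beyond what the original argument requires. Examples 3.5 and 3.6 show that neither assumption can be deleted.

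Section 2 fixes the notation. Section 3 treats lower semicontinuity. The main result is Theorem 3.3, whose proof needs only the Hahn–Banach theorem and the elementary Lemmas 2.3 and 3.1. In Section 4 the same method gives the upper semicontinuity results of [11], again with their implicit assumptions stated.

## 2. Preliminaries

Let $A,\Lambda,\Delta,X$ and $Y\neq\{0\}$ be real normed spaces. Let $P\subseteq\Delta$ and $C\subseteq Y$ be pointed convex cones, with $C$ closed and $\operatorname{int}C\ne\emptyset$. Put

$$C^*=\{f\in Y^*: f\ge0\text{ on }C\},\qquad C^\#=\{f\in Y^*: f>0\text{ on }C\setminus\{0\}\}.$$

The dual $Y^*$ always carries its norm topology. A nonzero $f\in C^*$ is an open map, so it is positive on $\operatorname{int}C$.

The data of the problem are set-valued mappings $K:\Lambda\rightrightarrows X$, $S:X\rightrightarrows\Delta$ and $F:X\times\Delta\times X\times A\rightrightarrows Y$. For a parameter $p=(\alpha,\lambda)\in A\times\Lambda$, define

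$$G(x,p)=\bigcup_{u\in S(x),\ y\in K(\lambda)}F(x,u,y,\alpha).$$

The sets of strong efficient, weakly efficient, efficient and $f$-solutions of [11] are then

$$\begin{aligned}
M(p)&=\{x\in K(\lambda): G(x,p)\subseteq C\},\\
W(p)&=\{x\in K(\lambda): G(x,p)\cap(-\operatorname{int}C)=\emptyset\},\\
E(p)&=\{x\in K(\lambda): G(x,p)\cap(-C\setminus\{0\})=\emptyset\},\\
S_f(p)&=\{x\in K(\lambda): f\ge0\text{ on }G(x,p)\}.
\end{aligned}$$

These definitions give

$$E(p)\subseteq W(p),\qquad S_f(p)\subseteq W(p)\ \ (f\in C^*\setminus\{0\}),\qquad S_f(p)\subseteq E(p)\ \ (f\in C^\#).\tag{2.1}$$

**Definition 2.1.** A mapping $\Phi:D\rightrightarrows Y$ is called

(i) *$P$-$C$-increasing*, for $D=\Delta$, if $\Phi(u_1)\subseteq\Phi(u_2)+C$ whenever $u_1-u_2\in P$;

(ii) *$C$-concave*, for convex $D$, if
$$\Phi(tx_1+(1-t)x_2)\subseteq t\Phi(x_1)+(1-t)\Phi(x_2)+C$$
for all $x_1,x_2\in D$ and $t\in[0,1]$, and *strictly $C$-concave* if this holds with $\operatorname{int}C$ in place of $C$ whenever $x_1\ne x_2$ and $0<t<1$;

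(iii) *$C$-convexlike* if, given $x_1,x_2\in D$ and $t\in[0,1]$, some $x_3\in D$ satisfies $t\Phi(x_1)+(1-t)\Phi(x_2)\subseteq\Phi(x_3)+C$.

For mappings into $\Delta$, $P$-concavity is defined as in (ii).

**Definition 2.2.** A set-valued mapping $\Phi$ between normed spaces is called

(i) *lower semicontinuous* (l.s.c.) at $s_0$ if each open set meeting $\Phi(s_0)$ meets $\Phi(s)$ for all $s$ near $s_0$;

(ii) *upper semicontinuous* (u.s.c.) at $s_0$ if each open set containing $\Phi(s_0)$ contains $\Phi(s)$ for all $s$ near $s_0$;

(iii) *Hausdorff upper semicontinuous* (H-u.s.c.) at $s_0$ if, for each neighborhood $U$ of $0$, we have $\Phi(s)\subseteq\Phi(s_0)+U$ for all $s$ near $s_0$.

*Continuous* means both l.s.c. and u.s.c. Such a property holds on a set if it holds at every point of that set.

The following sequential facts are standard [2, 7].

**Lemma 2.3.** *Let $s_n\to s_0$.*

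(a) *If $\Phi$ is l.s.c. at $s_0$, then each $z\in\Phi(s_0)$ is a limit of points $z_n\in\Phi(s_n)$, defined for large $n$.*

(b) *If $\Phi$ is u.s.c. at $s_0$ and $\Phi(s_0)$ is compact, then each sequence $z_n\in\Phi(s_n)$ has a subsequence converging to a point of $\Phi(s_0)$.*

*Proof.* The definitions give $\operatorname{dist}(z,\Phi(s_n))\to0$ in (a) and $\operatorname{dist}(z_n,\Phi(s_0))\to0$ in (b). The assertions follow, the second by compactness. □

## 3. Lower semicontinuity

Fix $p_0=(\alpha_0,\lambda_0)$ and write $K_0=K(\lambda_0)$. The printed hypotheses of [11, Theorem 3.6] are:

(i) $K_0$ is nonempty, compact and convex, and $K$ is continuous at $\lambda_0$;

(ii) on $K_0$, the mapping $S$ is continuous and $P$-concave and has nonempty compact values;

(iii) $F(x,\cdot,y,\alpha_0)$ is $P$-$C$-increasing for all $x,y\in K_0$;

(iv) $F(\cdot,\cdot,y,\alpha_0)$ is strictly $C$-concave on $K_0\times\Delta$ for all $y\in K_0$;

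(v) on $K_0\times\Delta\times K_0\times\{\alpha_0\}$, the mapping $F$ is continuous and has nonempty compact values;

(vi) $F(x,\cdot,\cdot,\alpha_0)$ is $C$-convexlike on $S(x)\times K_0$ for all $x\in K_0$.

The nonemptiness assumption left implicit there is needed only in the following local form:

(N) If $f\in C^*\setminus\{0\}$ and $S_f(p_0)\neq\emptyset$, then for each $h\in C^*$ sufficiently close to $f$, the mapping $S_h$ has nonempty values on some neighborhood of $p_0$.

The neighborhood may depend on $h$. In particular, (N) holds if the scalarized problems near $p_0$ all have solutions.

We first record that $G$ inherits the properties of the data. Parts (a) and (b) are instances of the classical rules for composing set-valued mappings [3].

**Lemma 3.1.** *Under* (i)–(v):

(a) *$G$ is l.s.c. on $K_0\times\{p_0\}$;*

(b) *$G$ is u.s.c. on $K_0\times\{p_0\}$;*

(c) *$G(\cdot,p_0)$ is strictly $C$-concave on $K_0$.*

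*Part* (a) *needs only the lower semicontinuity of $K$, $S$ and $F$, and part* (c) *needs no continuity.*

*Proof.* For (a) and (b), let $x_n\to x\in K_0$ and $p_n=(\alpha_n,\lambda_n)\to p_0$, and let $O\subseteq Y$ be open.

(a) Suppose that $O$ meets $F(x,u,y,\alpha_0)$, where $u\in S(x)$ and $y\in K_0$. By Lemma 2.3(a), choose $u_n\in S(x_n)$ and $y_n\in K(\lambda_n)$ converging to $u$ and $y$. Since $F$ is l.s.c., $O$ meets $F(x_n,u_n,y_n,\alpha_n)\subseteq G(x_n,p_n)$ for large $n$.

(b) Suppose that $G(x,p_0)\subseteq O$, but that for infinitely many $n$ there are $u_n\in S(x_n)$ and $y_n\in K(\lambda_n)$ with $F(x_n,u_n,y_n,\alpha_n)\not\subseteq O$. By Lemma 2.3(b), along a subsequence $u_n\to u\in S(x)$ and $y_n\to y\in K_0$. As $F(x,u,y,\alpha_0)\subseteq O$, this contradicts the upper semicontinuity of $F$.

(c) Let $x=tx_1+(1-t)x_2$, with distinct $x_1,x_2\in K_0$ and $0<t<1$. Let $u\in S(x)$ and $y\in K_0$. By $P$-concavity there are $u_i\in S(x_i)$ with $u\in tu_1+(1-t)u_2+P$. Then (iii) and (iv) give

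$$\begin{aligned}F(x,u,y,\alpha_0)&\subseteq F(x,tu_1+(1-t)u_2,y,\alpha_0)+C\\&\subseteq tG(x_1,p_0)+(1-t)G(x_2,p_0)+\operatorname{int}C.\qquad\square\end{aligned}$$

The method is easiest to see for strong efficient solutions. The next result, which is not used later, is [11, Theorem 3.4] with nonemptiness made explicit. That assumption is necessary for the conclusion whenever $M(p_0)\neq\emptyset$.

**Theorem 3.2.** *Assume* (i)–(v), *and let $M(p)\ne\emptyset$ for all $p$ near $p_0$. Then $M$ is l.s.c. at $p_0$.*

*Proof.* Otherwise there are $x_0\in M(p_0)$, an open set $V\ni x_0$ and $p_n=(\alpha_n,\lambda_n)\to p_0$ with $M(p_n)\cap V=\emptyset$. Choose $x_n\in M(p_n)$ for large $n$. Along a subsequence, $x_n\to\bar x\in K_0\setminus V$. Since $C$ is closed, Lemma 3.1(a) gives $G(\bar x,p_0)\subseteq C$.

Take $x\in V$ on the open segment between $x_0$ and $\bar x$, and $x_n'\in K(\lambda_n)$ with $x_n'\to x$. By Lemma 3.1(c), $G(x,p_0)\subseteq\operatorname{int}C$. By Lemma 3.1(b), $x_n'\in M(p_n)\cap V$ for large $n$, a contradiction. □

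We come to the main result.

**Theorem 3.3.** *Assume* (i)–(vi) *and* (N). *Then $W$ is l.s.c. at $p_0$. If $C^\#\neq\emptyset$, then $E$ is also l.s.c. at $p_0$; in fact, every open set meeting $W(p_0)$ then meets $E(p)$ for all $p$ near $p_0$.*

*Proof.* For the first assertion put $R=W$ and $g=0$. For the second put $R=E$ and fix $g\in C^\#$. Let $x_0\in W(p_0)$ and let $V\ni x_0$ be open. Since $R(p_0)\subseteq W(p_0)$, it suffices to show that $R(p)$ meets $V$ for all $p$ near $p_0$. Suppose that this fails.

The nonempty set $G(x_0,p_0)+C$ is convex by (vi), and it misses the open convex cone $-\operatorname{int}C$. The Hahn–Banach separation theorem gives $f\in C^*\setminus\{0\}$ with $x_0\in S_f(p_0)$. Put $f_n=f+g/n$.

For large $n$, (N) says that $S_{f_n}$ has nonempty values on a neighborhood of $p_0$. In that neighborhood choose $p_n=(\alpha_n,\lambda_n)$, within $1/n$ of $p_0$, such that

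$$R(p_n)\cap V=\emptyset.\tag{3.1}$$

Choose $x_n\in S_{f_n}(p_n)$. By (2.1), $x_n\in R(p_n)$, so $x_n\notin V$. By Lemma 2.3(b), we may pass to a subsequence with $x_n\to\bar x\in K_0\setminus V$. By Lemma 3.1(a), each $z\in G(\bar x,p_0)$ is a limit of points $z_n\in G(x_n,p_n)$. Hence $f(z)=\lim f_n(z_n)\ge0$.

Thus $x_0$ and $\bar x$ are distinct points of $S_f(p_0)$. Take $x\in V$ on the open segment between them. Then $x\in K_0$. Since $f$ is positive on $\operatorname{int}C$, Lemma 3.1(c) yields

$$G(x,p_0)\subseteq H:=\{z\in Y:f(z)>0\}.\tag{3.2}$$

By Lemma 2.3(a), choose $x_n'\in K(\lambda_n)$ with $x_n'\to x$. For large $n$ we have $x_n'\in V$ and, by Lemma 3.1(b), $G(x_n',p_n)\subseteq H$. But $H$ misses $-C$, so $x_n'\in E(p_n)\subseteq R(p_n)$. This contradicts (3.1). □

**Remark 3.4.** The argument of [11] requires both (N) and $C^\#\neq\emptyset$.

Lemma 3.1 of [11] asserts that $h\mapsto S_h(p_0)$ is l.s.c. for a topology coarser than the norm topology. If $S_f(p_0)\neq\emptyset$, this forces $S_h(p_0)\ne\emptyset$ for all $h\in C^*$ near $f$. Lemma 3.5 of [11] asserts that $S_h$ is l.s.c. at $p_0$, which then forces $S_h(p)\ne\emptyset$ for all $p$ near $p_0$. So any hypotheses that make those two lemmas valid imply (N). Nonemptiness enters their proofs through the selections in [11, (3.2) and (3.12)].

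Likewise, [11, Section 2] takes a base of $C^*$ to be the weak* closure of a subset of $C^\#$, which presupposes $C^\#\neq\emptyset$.

The next two examples show that these assumptions cannot be deleted. In both, $A=\Lambda=\Delta=\mathbb R$, $P=\mathbb R_+$, $S\equiv\{0\}$, $p_0=(0,0)$ and

$$F(x,u,y,\alpha)=\{\varphi(x,y,\alpha)+(1-e^{-u})\mathbf 1\},$$

where $\mathbf 1\in\operatorname{int}C$ has all coordinates equal to $1$.

**Example 3.5.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $K\equiv[0,1]$. Put

$$\psi(x)=\big(x^2,(1-x)^2\big),\qquad\varphi(x,y,\alpha)=\psi(y)-\psi(x)-|\alpha x|\sqrt{|x-y|}\,\mathbf 1.$$

Both coordinates of $\psi$ are strictly convex, and $1-e^{-u}$ is increasing and strictly concave, so (i)–(vi) hold. For distinct $x,y\in[0,1]$, one coordinate of $\psi(y)-\psi(x)$ is positive. Hence $E(p_0)=W(p_0)=[0,1]$, and $0\in E(p)$ for every $p$.

If $\alpha\ne0$ and $x>0$, the square root dominates for $y\ne x$ close to $x$, so both coordinates of $\varphi(x,y,\alpha)$ are negative. Therefore $E(p)=W(p)=\{0\}$ whenever $\alpha\neq0$. Without (N), both conclusions of Theorem 3.3 thus fail, even though $C^\#$ and all the sets $E(p)$ are nonempty.

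**Example 3.6.** Let $X=Y$ be the space of all bounded real functions on $[0,1]$ with the supremum norm, and let $C$ be its nonnegative cone. Write $\chi_t$ for the indicator function of $\{t\}$, and put

$$K(\lambda)=\{|\lambda|\chi_t:t\in[0,1]\},\qquad\varphi(x,y,\alpha)=-x.$$

Then $K_0=\{0\}$, $G(x,p)=\{-x\}$, and (i)–(vi) hold. For $f\in C^*$ and every finite $J\subseteq[0,1]$ we have $\sum_{t\in J}f(\chi_t)\le f(\mathbf 1)$. So $f(\chi_t)=0$ for all but countably many $t$. Hence every $S_f(p)$ is nonempty, and (N) holds.

However, $E(p_0)=\{0\}$, while $E(p)=\emptyset$ for $\lambda\ne0$. The assertion about $E$ therefore fails without $C^\#\ne\emptyset$.

## 4. Upper semicontinuity

We finish with the two remaining theorems of [11]. The first is [11, Theorem 4.1], with the usual compactness proof written in terms of $G$.

**Theorem 4.1.** *Let $K_0$ be nonempty and compact, $K$ continuous at $\lambda_0$, $S$ l.s.c. on $K_0$, and $F$ l.s.c. on $K_0\times\Delta\times K_0\times\{\alpha_0\}$. Then $M$ and $W$ are u.s.c. at $p_0$.*

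*Proof.* Both mappings have the form $R(p)=\{x\in K(\lambda):G(x,p)\subseteq D\}$ with $D$ closed. Suppose that $V\supseteq R(p_0)$ is open, $p_n\to p_0$ and $x_n\in R(p_n)\setminus V$. Along a subsequence, $x_n\to\bar x\in K_0\setminus V$. Lemma 3.1(a) gives $G(\bar x,p_0)\subseteq D$, so $\bar x\in R(p_0)\subseteq V$, a contradiction. □

**Theorem 4.2.** *Assume* (i)–(vi), *with the continuity of $S$ weakened to lower semicontinuity. Assume also that $C^\#\neq\emptyset$ and that $\{f\in C^*\setminus\{0\}:S_f(p_0)\ne\emptyset\}$ is relatively open in $C^*$. Then $E$ is H-u.s.c. at $p_0$.*

*Proof.* Suppose that an open set $V$ meets $W(p_0)$ but not $E(p_0)$. Follow the proof of Theorem 3.3 as far as (3.2), with $R=E$ and $p_n=p_0$. The openness assumption supplies the points $x_n$, and Lemma 3.1(b) is not used. We obtain $x\in V\cap K_0$ with $G(x,p_0)\subseteq H$. Then $x\in E(p_0)$, a contradiction. Hence $W(p_0)\subseteq\operatorname{cl}E(p_0)$.

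For an open neighborhood $U$ of $0$, the open set $E(p_0)+U$ therefore contains $W(p_0)$. By Theorem 4.1, $E(p)\subseteq W(p)\subseteq E(p_0)+U$ for all $p$ near $p_0$. □

**Remark 4.3.** Theorem 4.2 corresponds to [11, Theorem 4.4], but it requires convexlikeness only at $p_0$ rather than at every parameter. Its two further assumptions are implicit in [11], for the reasons given in Remark 3.4. The openness assumption cannot be deleted. Indeed, take $\varphi(x,y,\alpha)=(|\alpha|-x^2,-1-x^2)$ in Example 3.5. Then $E(p_0)=\emptyset$, whereas $0\in E(p)$ for $\alpha\neq0$.
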